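# Limits of higher-order disagreement feedback for distributed convex optimization over digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines what disagreement feedback with constant gains can achieve over weight-balanced digraphs. Over undirected graphs, one second-order algorithm with fixed gains minimizes every sum of smooth convex costs on every connected network. We show that no linear time-invariant algorithm of any finite order does so over digraphs, even if all links are bidirectional and their weights are arbitrarily close to symmetric. We then quantify the obstruction. Suppose an algorithm must converge whenever the condition number of the costs is at most $\bar\kappa$ and the relaxation time of the digraph is at most $\bar\tau$. On the easier instances with parameters $\kappa$ and $\tau$, its number of rounds per digit of accuracy is at least a constant times $\min\{\bar\kappa\tau,\ (\kappa\bar\tau)^{2/3}\tau^{1/3},\ \sqrt\kappa\,\bar\tau\}$, however much memory it uses. This bound is attained up to a constant factor and an additive term of order $\kappa$. When convergence is required for all smooth convex costs, third-order feedback attains it, whereas every second-order algorithm needs order $\kappa\bar\tau$ rounds.**

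***Index Terms*—distributed optimization; weight-balanced digraphs; proportional-integral feedback; fundamental limitations.**

## I. Introduction

The gains of a distributed algorithm are usually chosen before the network on which it will run is known. Consider $N$ agents that want to minimize

$$\sum_{i=1}^N f^i(x),\qquad x\in\mathbb R^d,$$

where $f^i$ is smooth, convex and private to agent $i$. Ideally, one choice of gains would give convergence on every network, and fast convergence on those that happen to be well connected.

Mateos-Núñez and Cortés [1] introduced a family of algorithms that combine gradient steps with proportional, proportional-integral, or higher-order feedback on the disagreement among neighbors. With vanishing learning rates, these algorithms have sublinear regret over jointly connected weight-balanced digraphs, and their gains do not depend on the size of the network. The family generalizes saddle-point dynamics [2], [3] whose main appeal is exact convergence with *constant* gains. This raises two questions. Can feedback of high enough order combine constant gains with independence of the network? And does feedback beyond proportional-integral bring any benefit? We show that the answers are no and yes, respectively, and we determine the size of the benefit.

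*Literature review:* Over undirected graphs, the saddle-point dynamics of [2], EXTRA [4] and NIDS [5] converge exactly with constant gains. NIDS needs only the smoothness constant of the costs, and its convergence time is at most of the order of the condition number plus the relaxation time of the actual graph. For digraphs, [3] shows that the dynamics of [2] can diverge, and repairs it with a gain that depends on the Laplacian spectrum. The guarantees for gradient tracking [6] and push-pull methods [7] also impose network-dependent stepsizes. Spectral information can be avoided when a modulus of strong convexity is known [9] (see also [8]), or by letting the number of communication steps per iteration grow [10].

On the negative side, [11] expresses exactness through poles and zeros of a transfer function and deduces that one state per agent is not enough, and [12] gives rate bounds for a class of linear algorithms. The lower bounds in [13], [14], [15] concern the hardest network in a class. They do not restrict how an algorithm behaves on the easy ones. Loss of stability of higher-order consensus in growing networks is studied in [16]. To our knowledge, it was not known whether network-dependent tuning over digraphs is a necessity or a shortcoming of existing designs.

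Our use of the Schwarz lemma in the frequency variable follows the theory of optimal gain margins [17], applied to centralized optimization in [18]. The Lyapunov analysis of our third-order dynamics starts from a change of variables in [3].

*Statement of contributions:* We consider linear time-invariant algorithms in which identical agents evaluate one gradient per round. We prove that no such algorithm of finite order converges for all smooth convex costs over all weight-balanced digraphs (Theorem VI.1). We then characterize how fast an algorithm of arbitrary memory can be on a class of instances if it must converge on a larger class (Theorem VI.2). For example, convergence for all smooth convex costs up to relaxation time $\bar\tau$ forces a convergence time of order $\bar\tau^{2/3}$ on well-conditioned problems over well-connected networks. We design a third-order dynamics that attains this exponent, and we show that second-order algorithms cannot improve on order $\bar\tau$ (Theorem VI.3).

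The main technical observation is that convergence on a family of quadratic problems, together with the locality of communication, produces a bounded holomorphic function on the bidisk that vanishes on a complex line.

## II. Preliminaries

*Linear algebra:* We let $\mathrm M:=\frac1N\mathbb 1\mathbb 1^\top$ and $\Pi:=\mathrm I-\mathrm M$. Matrices of size $N\times N$ act blockwise on $(\mathbb R^d)^N$. The range of $\Pi$ is the disagreement subspace $\mathcal D$. Norms are Euclidean or spectral, and $\mathrm i$ is the imaginary unit.

*Convex functions:* If $f$ is convex with $1$-Lipschitz gradient and $f^*$ is its conjugate, then (cf. [21])

$$\begin{aligned}\|\nabla f(x)-\nabla f(y)\|^2&\le\langle x-y,\nabla f(x)-\nabla f(y)\rangle,\\ \tfrac12\|q-\nabla f(x)\|^2&\le f(x)+f^*(q)-\langle x,q\rangle .\end{aligned}\tag{1}$$

*Graph theory:* All digraphs are strongly connected and weight-balanced, with weighted out-degrees at most $1$. If $\mathsf L$ is the Laplacian, then $W:=\mathrm I-\mathsf L$ is doubly stochastic. The *relaxation time* is $1/(1-\|W-\mathrm M\|)$. If it is at most $\tau$, then

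$$\|\mathsf L\boldsymbol x\|^2\le2\langle\boldsymbol x,\mathsf L\boldsymbol x\rangle,\qquad\langle\boldsymbol x,\mathsf L\boldsymbol x\rangle\ge\|\Pi\boldsymbol x\|^2/\tau,\tag{2}$$

where the first inequality restates $\|W\boldsymbol x\|\le\|\boldsymbol x\|$. We call $\omega\in\mathbb C$ a *mode* of a digraph with $N\ge2$ if $We=\omega e$, where $e_j:=\exp(2\pi\mathrm ij/N)$.

*Holomorphic functions:* We write $\mathbb D$ for the open unit disk. We use the following form of the Schwarz lemma.

**Lemma II.1.** (Comparison of values): Let $F$ be holomorphic with positive real part on $\mathbb D^n$. Let $A=(e^{-a_l})_l$ and $B=(e^{-b_l})_l$, where $a_l,b_l>0$ and $1/q\le a_l/b_l\le q$ for some $q>1$. If $F(A)$ is real, then

$$|F(B)|\ge F(A)/q,\qquad|F(B)-F(A)|\le(q-1)F(A).$$

*Proof:* Let $\delta:=(q-1)/(q+1)$. The pseudo-hyperbolic distance between $e^{-a_l}$ and $e^{-b_l}$ is

$$\frac{\sinh(|a_l-b_l|/2)}{\sinh((a_l+b_l)/2)}\le\frac{|a_l-b_l|}{a_l+b_l}\le\delta .$$

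Hence there is a holomorphic $\iota:\mathbb D\to\mathbb D^n$ with $\iota(0)=A$ and $\iota(\delta)=B$. The Schwarz lemma applied to $(F\circ\iota-F(A))/(F\circ\iota+F(A))$ gives $F(B)/F(A)=(1+t)/(1-t)$ with $|t|\le\delta$. Both bounds follow. ∎

## III. Problem statement

An *instance* consists of a digraph and convex costs $f^1,\dots,f^N$ on $\mathbb R^d$ with $1$-Lipschitz gradients, whose sum has a minimizer. Both $N$ and $d$ are arbitrary. We let $\mathcal P(\kappa,\tau)$ be the class of instances with $\frac1\kappa$-strongly convex costs and finite relaxation time at most $\tau$. The value $\kappa=\infty$ means plain convexity.

Let $\boldsymbol x_t=(x^1_t,\dots,x^N_t)$ collect the estimates at round $t$. Let $\tilde f(\boldsymbol x):=\sum_if^i(x^i)$ and $\boldsymbol g_t:=\nabla\tilde f(\boldsymbol x_t)$. A *linear algorithm* is a sequence of real polynomials $\{P_k\}_{k\ge1}$ with $\deg P_k\le k$. It generates

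$$\boldsymbol x_t=-\sum_{k=1}^tP_k(W)\,\boldsymbol g_{t-k},\qquad t\ge0.\tag{3}$$

The degree bound says that information travels one hop per round. Memory and message size are unrestricted. The algorithm has *order $K$* if $\boldsymbol x_t$ is the first block of a state $\boldsymbol v_t\in((\mathbb R^d)^N)^K$ with $\boldsymbol v_0=0$ and

$$\boldsymbol v_{t+1}=(A_0\otimes\mathrm I+A_1\otimes\mathsf L)\boldsymbol v_t+(b_0\otimes\mathrm I+b_1\otimes\mathsf L)\boldsymbol g_t,\tag{4}$$

for fixed $A_0,A_1\in\mathbb R^{K\times K}$ and $b_0,b_1\in\mathbb R^K$.

**Remark III.1.** (Scope of the model): The family of [1] with a constant learning rate $\eta$ is (4) with $A_0=\mathrm I$, $A_1=-\sigma E$, $b_0=(-\eta,0,\dots,0)$ and $b_1=0$. EXTRA, NIDS and gradient tracking have order two.

An algorithm that communicates $m$ times per iteration has $\deg P_k\le mk$. Moving $P_k$ to index $mk$ and filling the other indices with zeros gives an algorithm of the form (3) that repeats each iterate $m$ times. Such algorithms are therefore covered by (3), with time counted in communication rounds. •

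An algorithm is *reliable* on a class if, on each instance of the class, $\boldsymbol x_t$ converges to $\boldsymbol x^*=\mathbb 1\otimes x^*$ for some minimizer $x^*$. Its *convergence time* on the class is the infimum of the $T>0$ such that, on each instance,

$$\limsup_{t\to\infty}\|\boldsymbol x_t-\boldsymbol x^*\|^{1/t}\le e^{-1/T}.$$

Throughout, $2\le\kappa\le\bar\kappa\le\infty$ and $2\le\tau\le\bar\tau\le\infty$, with $\kappa$ and $\tau$ finite. We let $T_{\rm opt}$ be the infimum of the convergence times on $\mathcal P(\kappa,\tau)$ of the linear algorithms that are reliable on $\mathcal P(\bar\kappa,\bar\tau)$. The algorithm may depend on all four parameters. Our goal is to determine $T_{\rm opt}$ and the order needed to attain it.

## IV. Dynamics with third-order disagreement feedback

Let $\Lambda:=\mathsf L/14$. Given a learning rate $\eta>0$ and a gain $b>0$, set $a:=4\eta$ and consider, from zero initial conditions,

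$$\begin{aligned}
\boldsymbol x_{t+1}&=\boldsymbol x_t-(1+2b^2)\Lambda\boldsymbol x_t-b^2\Lambda\boldsymbol z_t-2ab^2\boldsymbol z_t-a^2b^2\boldsymbol y_t-\eta\boldsymbol g_t,\\
\boldsymbol z_{t+1}&=\boldsymbol z_t+\Lambda\boldsymbol x_t,\\
\boldsymbol y_{t+1}&=\boldsymbol y_t-\Lambda\boldsymbol y_t+\boldsymbol z_t .
\end{aligned}\tag{5}$$

Without the terms containing $a$, and after rescaling $\boldsymbol z$, this is the proportional-integral dynamics of [1]. The third state estimates the accumulated deviation of each agent from the network average. It thus supplies an integral action that is nearly symmetric even though $\Lambda$ is not.

When $\bar\kappa<\infty$ we also use a second-order dynamics of the type studied in [8]. With $\nu:=1/(2\bar\kappa)$ and zero initial conditions, it reads

$$\boldsymbol d_t=\boldsymbol g_t-\nu\boldsymbol x_t-\boldsymbol q_t,\qquad\boldsymbol x_{t+1}=\boldsymbol x_t-\Lambda\boldsymbol x_t-\tfrac14\boldsymbol d_t,\qquad\boldsymbol q_{t+1}=\boldsymbol q_t+\tfrac\nu4\boldsymbol d_t .\tag{6}$$

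Informally, our main result is that for $\kappa\le\bar\tau^2$ no linear algorithm outperforms the better of (5) and (6) by more than a constant factor. The proof has four steps:

(i) reliability prevents a certain ratio of transfer functions from taking negative values;

(ii) locality then bounds this ratio from below;

(iii) fast convergence bounds it from above;

(iv) Lyapunov arguments for (5) and (6) match the resulting constraint.

Section V carries out these steps and Section VI combines them.

## V. Convergence analysis

### A. Constraints imposed by quadratic costs

Let $\mathbb A$ be the set of formal series $\sum_{k\ge0}c_k(\omega)w^k$ in which each $c_k$ is a polynomial of degree at most $k$. It is an algebra, and it is closed under composition with functions holomorphic at the constant term. To an algorithm (3) and $\mu\in[0,\frac12]$ we associate the following elements of $\mathbb A$:

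$$G:=\sum_{k\ge1}P_k(\omega)w^k,\quad S:=\frac1{1+G},\quad S_\mu:=\mu+(1-\mu)S,\quad R_\mu(w,\omega):=\frac{S_\mu(w,1)}{S_\mu(w,\omega)} .$$

For $A\in\mathbb A$ with constant term $1$, let $\Phi_A:=(\sqrt A-1)/(\sqrt A+1)\in\mathbb A$, with coefficients $c_k$. If $A(\cdot,\omega)$ converges on $e^r\mathbb D$ and omits $(-\infty,0]$ there, then $\sqrt A$ has positive real part. Hence, using Cauchy's estimates,

$$|\Phi_A(\cdot,\omega)|<1\ \text{ on }e^r\mathbb D,\qquad|c_k(\omega)|\le e^{-rk}.\tag{7}$$

For $\theta\in(0,1)$, let $\mathcal C_\theta$ be the following family of digraphs. The vertex set is $\mathbb Z_N$ with $N$ prime. There are two offsets $k_1,k_2$ with $0,\pm k_1,\pm k_2$ distinct, and agent $j$ gives weight $(1\pm\theta)/4$ to agent $j\pm k_l$, for $l=1,2$.

**Lemma V.1.** (Available modes): For $\tau\in[2,\infty]$, every $\omega$ with $|\omega|<1-1/\tau$ is a mode of a digraph with finite relaxation time at most $\tau$. The modes of $\mathcal C_\theta$ include a dense subset of the disk $|\omega-(1-\theta^2)|\le\theta^2$.

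*Proof:* Pick $\rho\in(|\omega|,1-1/\tau)$. For large $N$, the number $\omega/\rho$ is a convex combination of $N$th roots of unity. Let $Q$ be the same combination of the cyclic shifts. Then $W=(1-\rho)\mathrm M+\rho Q$ satisfies $We=\omega e$ and $\|W-\mathrm M\|\le\rho$.

The mode of a digraph in $\mathcal C_\theta$ is $\frac12\sum_{l=1}^2(\cos\phi_l+\mathrm i\theta\sin\phi_l)$, with $\phi_l=2\pi k_l/N$. These points are dense in the filled ellipse with semiaxes $1$ and $\theta$. The ellipse contains the stated disk because

$$|\cos\phi+\mathrm i\theta\sin\phi-(1-\theta^2)|^2=\theta^4+(1-\theta^2)(1-\cos\phi)^2\ge\theta^4 .$$

∎

The next result uses costs whose Hessians rotate from agent to agent. The rotation couples the network average with a single mode.

**Lemma V.2.** (Omitted values): Let $\omega$ be a mode of a digraph, $\mu\in[0,\frac12]$ and $r\ge0$. Consider the quadratic costs on $\mathbb R^4$ with Hessians between $\mu\mathrm I$ and $\mathrm I$ and with strongly convex sum. Suppose that, over this digraph and for all such costs, $\boldsymbol x_t\to\boldsymbol x^*$ and $\limsup\|\boldsymbol x_t-\boldsymbol x^*\|^{1/t}\le e^{-r}$. Then $S(\cdot,1)$ and $S(\cdot,\omega)$ converge on $e^r\mathbb D$, and:

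(i) $S(w,1)\to0$ and $S(w,\omega)\to1$ as $w\uparrow1$;

(ii) if $\mu>0$, then $S_\mu(\cdot,1)$ and $S_\mu(\cdot,\omega)$ omit $(-\infty,0]$ on $e^r\mathbb D$;

(iii) on $e^r\mathbb D$, the function $S_\mu(\cdot,\omega)$ has no zeros and $R_\mu(\cdot,\omega)$ omits $(-\infty,0]$.

*Proof:* Identify $\mathbb R^4$ with $\mathbb C^2$ and let $U_j:=\operatorname{diag}(1,e_j)$. Take $h\in\mathbb R^2$ and a real symmetric matrix $H$ with positive diagonal and $\mu\mathrm I\preceq H\preceq\mathrm I$. With $\dagger$ denoting the conjugate transpose, define

$$f^j(x):=\tfrac12x^\dagger U_jHU_j^\dagger x-\operatorname{Re}(x^\dagger U_jh).$$

Since $\sum_je_j=0$, the sum has Hessian $N\operatorname{diag}(H_{11},H_{22})$ and minimizer $(h_1/H_{11},0)$.

By induction in (3), $x_t^j=U_j\hat x_t$ and $g_t^j=U_j\hat g_t$, where

$$\hat g_t=H\hat x_t-h,\qquad\hat x_t=-\sum_{k=1}^t\operatorname{diag}(P_k(1),P_k(\omega))\,\hat g_{t-k}.$$

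Let $X$ and $\Gamma$ be the generating series of $\hat x_t$ and $\hat g_t$, and set

$$\Sigma:=\operatorname{diag}(S(w,1),S(w,\omega)),\qquad J:=\Sigma+H(\mathrm I-\Sigma).$$

The second recursion gives $\Gamma=-\Sigma(X-\Gamma)$, and hence $X=(\mathrm I-\Sigma)(X-\Gamma)$. The first then gives $J(X-\Gamma)=h/(1-w)$. Therefore, as formal series,

$$J^{-1}h=(1-w)(X-\Gamma),\qquad\Sigma J^{-1}h=-(1-w)\Gamma.\tag{8}$$

The coefficients on the right are increments of the trajectory, so these series converge on $e^r\mathbb D$.

For $H=\mathrm I$ we have $J=\mathrm I$, so $\Sigma$ converges on $e^r\mathbb D$. In this case $\hat g_t\to(0,-h_2)$, and (i) follows from Abel's theorem. For general $H$, both $J$ and its formal inverse now converge on $e^r\mathbb D$. Thus $\det J$ has no zeros there.

If $\mu>0$, take $H=\alpha\mathrm I$ with $\alpha\in[\mu,1)$. Then neither diagonal entry of $\Sigma$ takes the value $-\alpha/(1-\alpha)$, which gives (ii).

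Finally, take $H=\mu\mathrm I+(1-\mu)nn^\top$ for a unit vector $n$ with $n_1n_2\ne0$. With $\Sigma_\mu:=\mu\mathrm I+(1-\mu)\Sigma$, we have $J=\Sigma_\mu+nn^\top(\mathrm I-\Sigma_\mu)$, so

$$\det J=n_2^2\,S_\mu(w,1)+n_1^2\,S_\mu(w,\omega).$$

Hence the two functions on the right have no common zero, and their ratio omits $(-\infty,0)$. Either the ratio is identically $1$, or it is an open map and therefore also omits $0$ and $\infty$. This proves (iii). ∎

### B. Lower bound from locality

Reliability gives information about $R_\mu(\cdot,\omega)$ only at modes $\omega$, while $R_\mu(\cdot,1)=1$ by definition. The degree bound links these two facts.

**Proposition V.3.** (Extension to the bidisk): Let $R\in\mathbb A$ satisfy $R(\cdot,1)=1$, and let $\epsilon\ge0$. Suppose that $R(\cdot,\omega)$ converges on $\mathbb D$ and omits $(-\infty,0]$ for all $\omega$ in a dense subset of $\{|\omega|\le e^{-\epsilon}\}$. Then, for all $u,\lambda>0$,

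$$|R(e^{-u},e^{-\epsilon-\lambda})|^{-1/2}\le\sqrt{1+\lambda/u}+\epsilon/u.\tag{9}$$

*Proof:* Let $c_k$ be the coefficients of $\Phi_R$. They vanish at $\omega=1$. By (7) and continuity, $|c_k(\omega)|\le1$ and $|\Phi_R(w,\omega)|\le1$ for all $|\omega|\le e^{-\epsilon}$ and $w\in\mathbb D$. Define

$$\hat\Phi(w,\xi):=\sum_{k\ge1}w^kc_k(e^{-\epsilon}\xi/w).$$

Because $\deg c_k\le k$, the $k$th term is a homogeneous polynomial of degree $k$ in $(w,\xi)$. It has modulus at most $1$ on the torus $|w|=|\xi|=1$. By the maximum principle and homogeneity, its modulus is at most $\max\{|w|,|\xi|\}^k$ everywhere. Hence $\hat\Phi$ is holomorphic on $\mathbb D^2$.

When $|\xi|\le|w|$ and $w\neq0$, we have $\hat\Phi(w,\xi)=\Phi_R(w,e^{-\epsilon}\xi/w)$. In particular, $|\hat\Phi|\le1$ on every torus $|w|=|\xi|<1$. The maximum principle and $\hat\Phi(0,0)=0$ give $|\hat\Phi|<1$ on $\mathbb D^2$.

Thus $F:=(1+\hat\Phi)/(1-\hat\Phi)$ has positive real part on $\mathbb D^2$, and $F=1$ on the line $\xi=e^\epsilon w$. Let $v:=\sqrt{u(u+\lambda)}$ and

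$$A:=(e^{-v-\epsilon},e^{-v}),\qquad B:=(e^{-u},e^{-u-\lambda}).$$

Then $F(A)=1$ and $F(B)^2=R(e^{-u},e^{-\epsilon-\lambda})$. The ratios $(v+\epsilon)/u$ and $(u+\lambda)/v$ lie between $1$ and the right-hand side of (9). Lemma II.1 gives the result. ∎

### C. Upper bound from fast convergence

From now on we write

$$\mu:=1/\kappa,\qquad\bar\mu:=1/\bar\kappa,\qquad e^{-s}:=1-1/\tau,\qquad e^{-\epsilon}:=1-1/\bar\tau,$$

so that $s\le2/\tau$ and $\epsilon\le2/\bar\tau$. The next proof shows that speed on well-connected digraphs forces a proportional amount of speed on poorly connected ones.

**Proposition V.4.** (Interpolation between the two classes): Suppose a linear algorithm is reliable on $\mathcal P(\bar\kappa,\bar\tau)$ and has convergence time at most $1/r$ on $\mathcal P(\kappa,\tau)$, for some $r>0$. Then $r\le s$ and, for every $\gamma\in(0,1]$,

$$|R_{\bar\mu}(e^{-r\gamma/10},e^{-\epsilon-s\gamma})|\le2\bar\mu+\mu\gamma.\tag{10}$$

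*Proof:* Let $\Phi:=\Phi_{S_\mu}$, with coefficients $c_k$. By Lemma V.1, Lemma V.2(ii), (7) and continuity,

$$\begin{aligned}&|c_k(\omega)|\le1,&&|\Phi(\cdot,\omega)|\le1\text{ on }\mathbb D,&&\text{for }|\omega|\le e^{-\epsilon},\\&|c_k(\omega)|\le e^{-rk},&&|\Phi(\cdot,\omega)|\le1\text{ on }e^r\mathbb D,&&\text{for }|\omega|\le e^{-s}.\end{aligned}\tag{11}$$

Since $\deg c_k\le k$, the second line gives $|c_k|\le e^{(s-r)k}$ on the closed unit disk. Suppose $r>s$. Then $\Phi(1,\cdot)$ is holomorphic on $\mathbb D$ and continuous on its closure. It vanishes for $|\omega|<e^{-s}$ by Lemma V.2(i), and so it vanishes at $\omega=1$. But the same lemma gives $\Phi(1,1)=(\sqrt\mu-1)/(\sqrt\mu+1)\ne0$. Hence $r\le s$.

Next, fix $w\in\mathbb D$ and consider, on the strip $0\le\operatorname{Re}\zeta\le1$,

$$\Phi(we^{r\zeta},e^{-\epsilon-s\zeta})=\sum_kw^k\,e^{rk\zeta}c_k(e^{-\epsilon-s\zeta}).$$

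Each coefficient of $w^k$ is bounded on the strip and, by (11), has modulus at most $1$ on the boundary. By the three-lines theorem, it has modulus at most $1$ throughout. The series therefore converges uniformly to a bounded function. By (11) and the same theorem, this function has modulus at most $1$.

Take $\zeta=\gamma$ and $\omega:=e^{-\epsilon-s\gamma}$. We conclude that $|\Phi(\cdot,\omega)|\le1$ on $e^{r\gamma}\mathbb D$, and the inequality is strict because $\Phi(0,\omega)=0$. So $\sqrt{S_\mu(\cdot,\omega)}$ extends to $e^{r\gamma}\mathbb D$ with positive real part. It equals $1$ at $w=1$.

Let $w_0:=e^{-r\gamma/10}$. After rescaling the disk, Lemma II.1 with $q=1.1$ gives $|\sqrt{S_\mu(w_0,\omega)}-1|\le0.1$. Hence $|S_\mu(w_0,\omega)-1|\le0.21$. Since $\mu\le\frac12$, it follows that $|S(w_0,\omega)-1|\le0.42$, and so

$$|S_{\bar\mu}(w_0,\omega)|\ge\tfrac12 .$$

Likewise, $\sqrt{S_\mu(\cdot,1)}$ has positive real part on $e^r\mathbb D$ and equals $\sqrt\mu$ at $w=1$. Lemma II.1 with $q=1+\gamma/10$ gives $|S_\mu(w_0,1)-\mu|\le0.21\mu\gamma$. Hence $|S(w_0,1)|\le0.42\mu\gamma$, and so

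$$|S_{\bar\mu}(w_0,1)|\le\bar\mu+\mu\gamma/2 .$$

Dividing the last two bounds gives (10). ∎

### D. Lyapunov analysis of the proposed dynamics

In this subsection we omit the time index and write $\Delta$ for the one-step increment. By (2), $\|\Lambda\boldsymbol x\|^2\le\frac17\langle\boldsymbol x,\Lambda\boldsymbol x\rangle$.

**Proposition V.5.** (Convergence of the third-order dynamics): Let $\bar\tau<\infty$ and

$$\eta\le\tfrac1{80},\qquad b\le\tfrac12,\qquad\eta b\le\tfrac1{700\bar\tau}.$$

Then (5) is reliable on $\mathcal P(\infty,\bar\tau)$, and its convergence time on $\mathcal P(\kappa,\tau)$ is at most

$$2\max\Big\{\frac\kappa\eta,\ 14\tau,\ \min\Big\{\frac{14\tau}{b^2},\frac1{4\eta b^2}\Big\}\Big\}.\tag{12}$$

*Proof:* Fix a minimizer. Let $\boldsymbol g^*:=\nabla\tilde f(\boldsymbol x^*)\in\mathcal D$, $\boldsymbol e:=\boldsymbol g-\boldsymbol g^*$, $\tilde{\boldsymbol x}:=\Pi\boldsymbol x$ and $\rho:=ab$. The states $\boldsymbol z$ and $\boldsymbol y$ remain in $\mathcal D$, so $\Delta\mathrm M\boldsymbol x=-\eta\mathrm M\boldsymbol e$. On $\mathcal D$, both $\Lambda$ and $\Lambda+a$ are invertible by (2). Define

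$$\boldsymbol\zeta:=b(\Lambda+a)\Lambda^{-1}\boldsymbol z+\tfrac\eta b(\Lambda+a)^{-1}\boldsymbol g^*,\qquad\boldsymbol\phi:=\rho(\Lambda^{-1}\boldsymbol z-\boldsymbol y).$$

Since $b^2(\Lambda+2a)\boldsymbol z+a^2b^2\boldsymbol y=b^2(\Lambda+a)^2\Lambda^{-1}\boldsymbol z-\rho\boldsymbol\phi$, the dynamics on $\mathcal D$ becomes

$$\begin{aligned}\Delta\tilde{\boldsymbol x}&=-(1+2b^2)\Lambda\tilde{\boldsymbol x}-b(\Lambda+a)\boldsymbol\zeta+\rho\boldsymbol\phi-\eta\Pi\boldsymbol e,\\\Delta\boldsymbol\zeta&=b(\Lambda+a)\tilde{\boldsymbol x},\qquad\Delta\boldsymbol\phi=\rho\tilde{\boldsymbol x}-\Lambda\boldsymbol\phi .\end{aligned}$$

Set $\boldsymbol v:=\boldsymbol\zeta+2b\tilde{\boldsymbol x}$, $\boldsymbol k:=b\boldsymbol v$, $\boldsymbol h:=\tilde{\boldsymbol x}+\boldsymbol k$, and

$$\boldsymbol n:=-a\boldsymbol k+2b\rho\tilde{\boldsymbol x}+\rho\boldsymbol\phi-\eta\Pi\boldsymbol e .$$

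Substitution gives

$$\Delta\tilde{\boldsymbol x}=-\Lambda\boldsymbol h+\boldsymbol n,\qquad\Delta\boldsymbol v=-b\Lambda(\boldsymbol h+\boldsymbol k)+\rho\tilde{\boldsymbol x}+2b\boldsymbol n.\tag{13}$$

We use the quantities

$$\begin{aligned}V&:=\|\boldsymbol x-\boldsymbol x^*\|^2+\|\boldsymbol v\|^2+\|\boldsymbol\phi\|^2,\qquad P:=\|\boldsymbol h\|^2+\|\boldsymbol k\|^2+\|\boldsymbol\phi\|^2,\\Q&:=\langle\boldsymbol h,\Lambda\boldsymbol h\rangle+\langle\boldsymbol k,\Lambda\boldsymbol k\rangle+\langle\boldsymbol\phi,\Lambda\boldsymbol\phi\rangle .\end{aligned}$$

In the first-order part of $\Delta V$, the terms $\langle\boldsymbol k,\Lambda\boldsymbol h\rangle$ cancel, and so do the terms $a\langle\boldsymbol k,\tilde{\boldsymbol x}\rangle$. Using $\tilde{\boldsymbol x}=\boldsymbol h-\boldsymbol k$, we obtain

$$\begin{aligned}&\langle\boldsymbol x-\boldsymbol x^*,\Delta\boldsymbol x\rangle+\langle\boldsymbol v,\Delta\boldsymbol v\rangle+\langle\boldsymbol\phi,\Delta\boldsymbol\phi\rangle\\&\quad=-Q-2a\|\boldsymbol k\|^2+2b\rho(\|\boldsymbol h\|^2-\|\boldsymbol k\|^2)+2\rho\langle\boldsymbol h,\boldsymbol\phi\rangle-\eta\langle\boldsymbol x-\boldsymbol x^*,\boldsymbol e\rangle-2\eta\langle\boldsymbol k,\boldsymbol e\rangle\\&\quad\le-Q-a\|\boldsymbol k\|^2+2\rho P-\eta\langle\boldsymbol x-\boldsymbol x^*,\boldsymbol e\rangle+\tfrac\eta4\|\boldsymbol e\|^2 .\end{aligned}\tag{14}$$

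For the second-order part, (13) and $b\le\frac12$ give

$$\begin{aligned}\|\Delta\tilde{\boldsymbol x}\|^2&\le2\|\Lambda\boldsymbol h\|^2+2\|\boldsymbol n\|^2,\\\|\Delta\boldsymbol v\|^2&\le\tfrac32(\|\Lambda\boldsymbol h\|^2+\|\Lambda\boldsymbol k\|^2)+3\rho^2\|\tilde{\boldsymbol x}\|^2+3\|\boldsymbol n\|^2,\\\|\Delta\boldsymbol\phi\|^2&\le2\|\Lambda\boldsymbol\phi\|^2+2\rho^2\|\tilde{\boldsymbol x}\|^2,\\\|\boldsymbol n\|^2&\le4\big(a^2\|\boldsymbol k\|^2+\rho^2\|\tilde{\boldsymbol x}\|^2+\rho^2\|\boldsymbol\phi\|^2+\eta^2\|\Pi\boldsymbol e\|^2\big).\end{aligned}$$

Together with $\|\tilde{\boldsymbol x}\|^2\le2\|\boldsymbol h\|^2+2\|\boldsymbol k\|^2$, these yield

$$\|\Delta\boldsymbol x\|^2+\|\Delta\boldsymbol v\|^2+\|\Delta\boldsymbol\phi\|^2\le\tfrac12Q+50\rho^2P+20a^2\|\boldsymbol k\|^2+20\eta^2\|\boldsymbol e\|^2.\tag{15}$$

The hypotheses give $20a^2\le a$, $20\eta^2\le\eta/4$ and $\rho\le1/(175\bar\tau)$. Since $P\le14\bar\tau Q$ by (2), we have $(4\rho+50\rho^2)P\le6\rho P\le Q/2$. Adding (15) to twice (14) and using (1), we get

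$$\Delta V\le-Q-a\|\boldsymbol k\|^2-\eta\langle\boldsymbol x-\boldsymbol x^*,\boldsymbol e\rangle.\tag{16}$$

Thus $V$ is nonincreasing, and $Q$ and $\|\boldsymbol e\|^2$ are summable. It follows that $\tilde{\boldsymbol x},\boldsymbol v,\boldsymbol\phi,\boldsymbol e\to0$. Any cluster point of the bounded sequence $\boldsymbol x_t$ is then a consensus vector with gradient $\boldsymbol g^*$, so it corresponds to a minimizer. Taking it as $\boldsymbol x^*$, the monotone sequence $V$ tends to $0$ along a subsequence, and hence tends to $0$. This proves reliability.

On $\mathcal P(\kappa,\tau)$ we have $Q\ge P/(14\tau)$, so (16) gives

$$\Delta V\le-\tfrac\eta\kappa\|\boldsymbol x-\boldsymbol x^*\|^2-b^2\big(\tfrac1{14\tau}+4\eta\big)\|\boldsymbol v\|^2-\tfrac1{14\tau}\|\boldsymbol\phi\|^2 .$$

This implies (12). ∎

The remaining regime is covered by a dual Lyapunov function in the spirit of [19], [20].

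**Proposition V.6.** (Convergence with a known modulus of strong convexity): If $\bar\kappa<\infty$, then for every finite $\tau$ the dynamics (6) has convergence time at most $204\bar\kappa\tau$ on $\mathcal P(\bar\kappa,\tau)$.

*Proof:* The function $\varphi:=\tilde f-\frac\nu2\|\cdot\|^2$ is strongly convex with $1$-Lipschitz gradient. Let

$$D(\boldsymbol x,\boldsymbol q):=\varphi(\boldsymbol x)+\varphi^*(\boldsymbol q)-\langle\boldsymbol x,\boldsymbol q\rangle,\qquad V:=\tfrac12\|\boldsymbol x-\boldsymbol x^*\|^2+\tfrac1\nu D(\boldsymbol x^*,\boldsymbol q),$$

and $Z:=D(\boldsymbol x,\boldsymbol q)+\|\Pi\boldsymbol x\|^2$. Since $\boldsymbol d=\nabla\varphi(\boldsymbol x)-\boldsymbol q$, convexity of $D$ in $\boldsymbol q$ gives

$$\tfrac4\nu\Delta D(\boldsymbol x^*,\boldsymbol q)\le D(\boldsymbol x^*,\nabla\varphi(\boldsymbol x))-D(\boldsymbol x^*,\boldsymbol q)=\langle\boldsymbol x-\boldsymbol x^*,\boldsymbol d\rangle-D(\boldsymbol x,\boldsymbol q).$$

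Therefore, by (1) and (2),

$$\Delta V\le-\langle\boldsymbol x,\Lambda\boldsymbol x\rangle+\|\Lambda\boldsymbol x\|^2+\tfrac1{16}\|\boldsymbol d\|^2-\tfrac14D(\boldsymbol x,\boldsymbol q)\le-\frac Z{17\tau}.$$

Let $\boldsymbol q^*:=\nabla\varphi(\boldsymbol x^*)$. The dynamics preserves $\mathrm M(\boldsymbol q+\nu\boldsymbol x)=0$, so $\mathrm M(\boldsymbol q-\boldsymbol q^*)=-\nu\mathrm M(\boldsymbol x-\boldsymbol x^*)$. By convexity of $\varphi$, Young's inequality and (1),

$$D(\boldsymbol x^*,\boldsymbol q)\le D(\boldsymbol x,\boldsymbol q)+\langle\boldsymbol x-\boldsymbol x^*,\boldsymbol q-\boldsymbol q^*\rangle\le Z-\nu\|\mathrm M(\boldsymbol x-\boldsymbol x^*)\|^2+\tfrac12D(\boldsymbol x^*,\boldsymbol q).$$

Hence $V\le Z/2+2Z/\nu\le6\bar\kappa Z$, and $\Delta V\le-V/(102\bar\kappa\tau)$. ∎

## VI. Impossibility and optimal convergence time

Our first main result rules out network-independent constant gains. In the family $\mathcal C_\theta$, every link is bidirectional, and every agent of every digraph sees the same four weights. Knowledge of local weights and degrees is therefore of no help.

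**Theorem VI.1.** (No network-independent algorithm): Let $\theta\in(0,1)$. For every linear algorithm of finite order, there is an instance on which the estimates do not converge to the minimizer. Its digraph belongs to $\mathcal C_\theta$, and its costs are convex quadratics on $\mathbb R^4$ with strongly convex sum.

*Proof:* Suppose otherwise. Then Lemma V.2 applies, with $\mu=r=0$, at every mode of $\mathcal C_\theta$. By Lemma V.1, the series $R_0(w,1-\theta^2+\theta^2\omega)\in\mathbb A$ satisfies the hypotheses of Proposition V.3 with $\epsilon=0$. Writing $\omega_\lambda:=1-\theta^2+\theta^2e^{-\lambda}$, we obtain

$$\frac{|S(e^{-u},1)|}u\ge\frac{|S(e^{-u},\omega_\lambda)|}{u+\lambda}\qquad\text{for all }u,\lambda>0.\tag{17}$$

Since the order is finite, $S$ is rational, and $S\not\equiv1$ by Lemma V.2(i). Write $S-1=(1-w)^kp_1/p_2$, where $k\in\mathbb Z$ and $p_1,p_2$ are polynomials in $(w,\omega)$ that do not vanish identically at $w=1$. By Lemma V.2(i), $S(w,\omega)\to1$ as $w\uparrow1$ for infinitely many $\omega$. This forces $k\ge1$. The same limit then holds for all but finitely many $\omega$.

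The rational function $S(\cdot,1)$ vanishes at $w=1$. So the left-hand side of (17) has a finite limit as $u\downarrow0$. By (17), this limit is at least $1/\lambda$ for all but finitely many $\lambda>0$, which is impossible. ∎

The statement fails for $\theta=0$, by [5]. Thus an arbitrarily small asymmetry changes what is achievable. The proof uses finiteness of the order only through the rationality of $G$, so it also covers any fixed number of communication steps per iteration.

Our second main result quantifies the obstruction. Let

$$T_1:=\bar\kappa\tau,\qquad T_2:=(\kappa\bar\tau)^{2/3}\tau^{1/3},\qquad T_3:=\sqrt\kappa\,\bar\tau,\qquad T_*:=\min\{T_1,T_2,T_3\}.$$

**Theorem VI.2.** (Optimal convergence time under a reliability requirement): There is an absolute constant $C$ such that

$$T_*/264\ \le\ T_{\rm opt}\ \le\ C\,(T_*+\kappa).$$

When $T_*$ is finite, the upper bound is attained by an algorithm of order at most three. In particular, if $\kappa\le\bar\tau^2$, then $T_{\rm opt}$ equals $T_*$ up to absolute constant factors.

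*Proof:* We begin with the lower bound. Take an algorithm that is reliable on $\mathcal P(\bar\kappa,\bar\tau)$ and has convergence time at most $T=1/r<\infty$ on $\mathcal P(\kappa,\tau)$. By Lemmas V.1 and V.2(iii), Proposition V.3 applies to $R_{\bar\mu}$.

Let $\gamma\in(0,1]$ satisfy $\gamma\ge\kappa/\bar\kappa$, so that $2\bar\mu+\mu\gamma\le3\gamma/\kappa$. Combine (10) with (9) at $u=r\gamma/10$ and $\lambda=s\gamma$. Using $r\le s\le2/\tau$ and $\epsilon\le2/\bar\tau$, we get

$$\sqrt{\frac\kappa{3\gamma}}\le\sqrt{1+\frac{10s}r}+\frac{10\epsilon}{r\gamma}\le\sqrt{\frac{22T}\tau}+\frac{20T}{\gamma\bar\tau}.$$

One of the last two terms is at least half of the left-hand side. Hence

$$264\,T\ge\min\{\kappa\tau/\gamma,\ \bar\tau\sqrt{\kappa\gamma}\}.\tag{18}$$

Suppose first that $\bar\tau<\infty$. The first entry in (18) decreases with $\gamma$ and the second increases. Both equal $T_2$ at $\gamma_*:=(\kappa\tau^2/\bar\tau^2)^{1/3}$. There are three cases:

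- If $\kappa/\bar\kappa\le\gamma_*\le1$, take $\gamma=\gamma_*$.
- If $\gamma_*>1$, take $\gamma=1$. The first entry is then at least $T_2$ and the second equals $T_3$.
- If $\gamma_*<\kappa/\bar\kappa$, take $\gamma=\kappa/\bar\kappa$. The first entry then equals $T_1$ and the second is at least $T_2$.

In each case $264\,T\ge T_*$. If $\bar\tau=\infty$, the second entry is absent, and letting $\gamma$ decrease to $\kappa/\bar\kappa$ gives $264\,T\ge T_1=T_*$.

We turn to the upper bound, with $T_*$ finite. If $T_*=T_1$, it follows from Proposition V.6, which also shows that (6) is reliable on $\mathcal P(\bar\kappa,\infty)$. Otherwise $\bar\tau<\infty$. Let $T_0:=T_*+\kappa$ and run (5) with

$$\eta=\frac\kappa{80T_0},\qquad b=\min\Big\{\frac12,\frac{T_0}{9\kappa\bar\tau}\Big\}.$$

These values satisfy the hypotheses of Proposition V.5. In (12), we have $\kappa/\eta=80T_0$ and $\tau\le T_0$. If $b=\frac12$, then $\tau/b^2\le4T_0$. If not, then

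$$\frac\tau{b^2}=\frac{81\,T_2^3}{T_0^2},\qquad\frac1{\eta b^2}=\frac{6480\,T_3^2}{T_0},$$

and one of these is $\mathcal O(T_0)$ because $T_0\ge\min\{T_2,T_3\}$. Thus (12) is $\mathcal O(T_0)$.

Finally, $\kappa\le\bar\tau^2$ implies that each of $T_1,T_2,T_3$ is at least $\kappa$. ∎

Our last result shows that the third state in (5) is needed. It applies in particular to the proportional-integral dynamics of [1], to EXTRA, to NIDS and to gradient tracking, with any choice of constant gains.

**Theorem VI.3.** (Limitation of second-order feedback): There is an absolute constant $C$ with the following property. Let $\bar\tau<\infty$, and let an algorithm of order two be reliable on $\mathcal P(\infty,\bar\tau)$. When all costs coincide, the algorithm reduces to gradient descent with a stepsize $\eta\le C/\bar\tau$. Its convergence time on $\mathcal P(\kappa,\tau)$ is at least $\kappa\bar\tau/(2C)$.

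*Proof:* We first identify the form of the algorithm. Put $p:=1/w-1$ and $\lambda:=1-\omega$, and let $\Omega:=\{\lambda:|1-\lambda|<1-1/\bar\tau\}$. By (4),

$$G=\frac{n_1(\lambda)p+n_0(\lambda)}{m},\qquad m:=p^2+m_1(\lambda)p+m_0(\lambda),$$

with real polynomial coefficients, where $n_1$ and $m_1$ are affine and $\deg m_0\le2$.

By Lemma V.2(i), as $p\downarrow0$ we have $G\to0$ for $\lambda\in\Omega$ and $|G|\to\infty$ for $\lambda=0$. The first limit gives $n_0\equiv0$. The second then gives $m_0(0)=m_1(0)=0$ and $\eta:=n_1(0)\ne0$. Using the first limit again, $m_0\not\equiv0$. At $\lambda=0$ we have $G=\eta/p$, which is gradient descent. Reliability therefore forces $0<\eta<2$, and in bounding $\eta$ we may assume $\bar\tau\ge12$.

Next we bound the coefficients. For $\lambda\in\Omega$, Lemma V.2 shows that $S=m/(m+n_1p)$ has neither zeros nor poles in $|1+p|>1$. When $n_1(\lambda)\ne0$, its numerator and denominator can share only the root $p=0$. So all their roots lie in $|1+p|\le1$, and by continuity this holds throughout $\Omega$. At $\lambda=1$ we get $|m_1(1)|\le4$ and $|m_1(1)+n_1(1)|\le4$. Since $m_1$ and $n_1$ are affine,

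$$|m_1(\lambda)|\le4|\lambda|,\qquad|n_1(\lambda)-\eta|\le10|\lambda|.\tag{19}$$

We now choose a mode at which $m_0$ is far from real. Let $\lambda=(1+\mathrm i)t$ with $t\in\{2/\bar\tau,6/\bar\tau\}$. Both points lie in $\Omega$, because $|1-\lambda|^2\le1-t$. If $m_0=\beta_1\lambda+\beta_2\lambda^2$, then

$$m_0(\lambda)=\beta_1t+\mathrm i(\beta_1+2\beta_2t)t\ne0 .$$

For at least one of the two values of $t$, we have $|\beta_1+2\beta_2t|\ge|\beta_1|/2$. Fix that value. Then $|\operatorname{Im}m_0|\ge|m_0|/\sqrt5$, so $\vartheta:=\arg m_0\in(-\pi,\pi)$ satisfies $|\vartheta|>0.4$.

The roots $p_1,p_2$ of $m$ are nonzero, have nonpositive real parts, and add up to $-m_1$. Hence $|\operatorname{Re}p_1|\le|m_1|$. From $m_0=-p_1^2-m_1p_1$ we get

$$|p_1||p_2|/\sqrt5\le|\operatorname{Im}m_0|\le3|m_1||p_1| .$$

By (19), $|p_2|\le27|\lambda|$. By symmetry, $|p_1|\le27|\lambda|$.

Finally, consider the semicircle $p=\varrho e^{\mathrm i\phi}$, $|\phi|\le\pi/2$, with $\varrho:=\min\{|p_1|,|p_2|\}/100$. It lies in $|1+p|>1$, and on it

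$$R_0=\frac{p^2}{m_0}\cdot\frac1{(1-p/p_1)(1-p/p_2)}\cdot\frac{n_1+m/p}{\eta+p}.$$

The middle factor has argument less than $0.03$ in absolute value. We also have $|m/p|\le103\max\{|p_1|,|p_2|\}$. With (19), this shows that the numerator and denominator of the last factor are both $\eta+\mathcal O(1/\bar\tau)$, with absolute constants.

Suppose $\eta\bar\tau$ exceeds a sufficiently large absolute constant $C$. Then the last factor has argument less than $0.1$ in absolute value. A continuous argument of $R_0$ along the semicircle therefore stays within $0.13$ of $2\phi-\vartheta$. It crosses $-\pi$ if $\vartheta>0.4$, and it crosses $\pi$ if $\vartheta<-0.4$. This contradicts Lemma V.2(iii). Hence $\eta\le C/\bar\tau$.

With the identical costs $(x-1)^2/(2\kappa)$, the error is $(1-\eta/\kappa)^t$, so the convergence time satisfies $T\ge\kappa/\eta-1$. Proposition V.4 gives $T\ge1/s\ge1$. Adding the two bounds yields $T\ge\kappa/(2\eta)$. ∎

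**Remark VI.4.** (Dependence on the order and on symmetry): Take $\bar\kappa=\infty$ and $\kappa=\tau=2$. The algorithm must then converge for all smooth convex costs up to relaxation time $\bar\tau$, and it is timed on well-conditioned problems over well-connected networks. The best convergence times are as follows.

| Networks | Algorithms | Convergence time |
|---|---|---|
| undirected | order two [5] | $\mathcal O(1)$ |
| weight-balanced | order two | $\Omega(\bar\tau)$ |
| weight-balanced | order three | $\Theta(\bar\tau^{2/3})$ |
| weight-balanced | unrestricted memory | $\Theta(\bar\tau^{2/3})$ |

Going from order two to order three gives a polynomial gain. Any further increase in order gains at most a constant factor. •

## VII. Conclusions

We have shown that constant-gain linear algorithms of finite order cannot be tuned independently of the network over weight-balanced digraphs, however slight the asymmetry. We have also determined the price of designing for a worse instance than the one encountered, and we have shown that third-order disagreement feedback suffices to pay no more than this price when $\kappa\le\bar\tau^2$.

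The lower bounds apply unchanged to any class of jointly connected sequences that contains the constant ones. The guarantee for (5) is proved only for fixed digraphs. Our bounds concern asymptotic rates of linear time-invariant algorithms with identical agents and one gradient per round. They do not restrict vanishing or adaptive gains, or inner loops of growing length. Three questions remain open: whether the additive term $\kappa$ can be removed when $\kappa>\bar\tau^2$, whether the exponent $2/3$ is attainable under switching, and whether several gradient evaluations per round change the picture.

## References

[1] D. Mateos-Núñez and J. Cortés, "Distributed online convex optimization over jointly connected digraphs," *IEEE Transactions on Network Science and Engineering*, vol. 1, no. 1, 2014.

[2] J. Wang and N. Elia, "A control perspective for centralized and distributed convex optimization," in *IEEE Conf. on Decision and Control*, 2011.

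[3] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Transactions on Automatic Control*, vol. 59, no. 3, 2014.

[4] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM Journal on Optimization*, vol. 25, no. 2, 2015.

[5] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Transactions on Signal Processing*, vol. 67, no. 17, 2019.

[6] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM Journal on Optimization*, vol. 27, no. 4, 2017.

[7] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," *IEEE Transactions on Automatic Control*, vol. 66, no. 1, 2021.

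[8] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, 2015.

[9] M. Li, G. Chesi, and Y. Hong, "Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs," *IEEE Transactions on Automatic Control*, vol. 66, no. 9, 2021.

[10] A. S. Berahas, R. Bollapragada, N. S. Keskar, and E. Wei, "Balancing communication and computation in distributed optimization," *IEEE Transactions on Automatic Control*, vol. 64, no. 8, 2019.

[11] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," arXiv:1809.08709.

[12] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," arXiv:1907.05448.

[13] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *International Conference on Machine Learning*, 2017.

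[14] D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richtárik, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," in *Advances in Neural Information Processing Systems*, 2021.

[15] L. Liang, X. Huang, R. Xin, and K. Yuan, "Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm," arXiv:2312.04928.

[16] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, 2023.

[17] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Transactions on Automatic Control*, vol. 30, no. 10, 1985.

[18] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," *Automatica*, 2023.

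[19] J. Lu and C. Y. Tang, "Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case," *IEEE Transactions on Automatic Control*, vol. 57, no. 9, 2012.

[20] H. Hendrikx, F. Bach, and L. Massoulié, "Dual-free stochastic decentralized optimization with variance reduction," in *Advances in Neural Information Processing Systems*, 2020.

[21] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Springer, 2004.
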